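# How Conservative Is a Data-Driven Differential Inclusion? Bounds for Lipschitz Dynamics, Independent of Horizon and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven differential inclusion treats the unknown part of a vector field as a disturbance that may change at every instant, although the true vector field is fixed. We determine how much this relaxation loses. The setting is a system with a Euclidean Lipschitz bound, finitely many samples with bounded noise, and a fixed 1-Lipschitz feedback. Every state that the inclusion reaches within a given region is reached, no later, by one time-invariant system consistent with the data, once the Lipschitz and noise bounds are multiplied by $C\min\{\sqrt\mu,N^{1/3}\}$. Here $\mu$ is the mesh ratio of the samples on the region, $N$ is their number, and $C$ is an absolute constant. The factor depends on neither the horizon nor the dimension. For evenly spread data, the inclusion is therefore a complete test of safety up to a constant. A companion result turns trapped solutions of the inclusion into equilibria or periodic orbits. The order $\sqrt\mu$ cannot be improved in any state dimension of at least four.

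## 1. Introduction

A controller for a system with unknown dynamics must account for every model that the data leave possible. Djeumou and Topcu (2021) do so with a differential inclusion, which at each state bounds the velocities allowed by the samples and a Lipschitz bound. Their reachable sets and their suboptimality bound both rest on this inclusion.

The inclusion is sound, but it forgets that there is only one vector field. Its solutions may pass through a place many times and choose a different velocity on each visit. Over a long horizon, these choices can produce behavior that no consistent system has. When the inclusion reports a possible collision, we would like to know whether the data really allow one.

We answer this question when the prior knowledge is a Euclidean Lipschitz bound and a noise bound, and the input comes from a fixed 1-Lipschitz feedback. We measure conservatism by the factor by which the two bounds must be enlarged before a consistent system reaches whatever the inclusion reaches.

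Specifically, the factor is $O(\sqrt\mu)$, where the mesh ratio $\mu$ compares the largest gap in the data with the smallest spacing, each added to the noise level. It is also $O(N^{1/3})$ for any $N$ samples, including samples from a single trial. Both bounds hold in every dimension and over unbounded horizons. If the samples are evenly spread, or the noise dominates the gaps between them, the factor is an absolute constant.

The main tool is a connecting lemma. In its simplest form, it concerns an $L$-Lipschitz vector field under a time-varying disturbance of size $\eta$. Every state reached in this way is also reached under a static perturbation of size $O(\eta)$ and Lipschitz constant $O(L)$.

Conversely, we construct noise-free datasets in every dimension $n\ge4$ for which the factor is of order $\sqrt\mu$. In these examples, the inclusion reports a state that no consistent system ever visits, even with a much larger Lipschitz constant.

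**Related Work.** Optimal pointwise bounds on a Lipschitz function given data are classical (Milanese and Novara, 2004). Data-driven inclusions have been used for safety and control by Ahmadi et al. (2018), Djeumou et al. (2020), Djeumou and Topcu (2021), and recently with barrier functions (arXiv:2612.28358). Their guarantees follow from soundness, and we study the converse. Ornik (2019) and Shafa and Ornik (2021) study states reachable under *every* consistent model, whereas safety concerns states reachable under *some* model. For linear systems, van Waarde et al. (2020) characterize which properties data imply, and Shamma (1994) and Poolla and Tikku (1995) prove that robustness tests are necessary against time-varying perturbations.

Turning an approximate orbit into a true one by discarding loops is the idea behind the closing lemma of Pugh (1967) and the connecting lemmas of Hayashi (1997) and Bonatti and Crovisier (2004). We borrow this idea. Those results give $C^1$-small perturbations of a fixed smooth system, for errors below a threshold that depends on the system. Here the error is prescribed by the data, the system is only Lipschitz, and the perturbation must respect every sample. In return, we require only a bounded Lipschitz constant.

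## 2. Background

**Notation.** We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for a closed ball. Curves are Lipschitz, and differential inequalities hold almost everywhere. An *$F$-orbit* is a solution of $\dot x=F(x)$. Constants in $O(\cdot)$ are absolute.

**Extension and Limits.** By Kirszbraun (1934), a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. The projection $\Pi_r$ onto $B(0,r)$ satisfies $|\Pi_rv-\Pi_{r'}v'|\le|v-v'|+|r-r'|$. A uniformly bounded, uniformly Lipschitz sequence of perturbations has a locally uniformly convergent subsequence. Along it, the corresponding solutions converge on bounded time intervals.

**Two Segments.** If $P\in[P_0,P_1]$ and $Q\in[Q_0,Q_1]$, then
$$\min_{i,j}|P_i-Q_j|^2\le|P-Q|^2+\tfrac14|P_0-P_1|^2+\tfrac14|Q_0-Q_1|^2. \tag{1}$$
To see this, choose independent random endpoints with means $P$ and $Q$, and expand their expected squared distance. This inequality takes the place of packing arguments, which would depend on the dimension.

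## 3. Problem Formulation

Consider $\dot x=\Phi(x,u)$ with unknown $\Phi:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, under a known feedback $u=\pi(x)$. The dataset consists of $N\ge1$ locations $z^i=(x^i,u^i)$ and measured velocities $v^i$. A map $\Psi$ is *$(L,\eta)$-consistent* if it is $L$-Lipschitz and $|\Psi(z^i)-v^i|\le\eta$ for all $i$.

**Assumption 1 (Lipschitz dynamics).** The map $\Phi$ is $(L,\eta)$-consistent for known $L>0$ and $\eta\ge0$. The feedback $\pi$ is 1-Lipschitz.

Constant inputs and systems without inputs are included. Any Lipschitz feedback becomes 1-Lipschitz after a change of input units, with $L$ measured in the new units. An error $\eta_x$ in the sampled states is covered by adding $L\eta_x$ to $\eta$.

Every $(L,\eta)$-consistent closed loop satisfies the inclusion
$$\dot x\in\bigcap_{i=1}^N B\big(v^i,\ \eta+L\,|(x,\pi(x))-z^i|\big). \tag{2}$$

Fix a compact region $\mathcal X\subset\mathbb R^n$, and let $d(z)=\min_i|z-z^i|$. Let $h>0$ satisfy $d(x,\pi(x))\le h$ on $\mathcal X$. Let $\sigma$ be the least distance between distinct sample locations, with $\sigma=\infty$ if there is only one. The *mesh ratio* is
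$$\mu=\max\Big\{1,\ \frac{\eta+Lh}{\eta+L\sigma}\Big\}.$$
For example, $\mu=1$ if the samples form a maximal $h$-separated subset of a set containing the graph of $\pi$ over $\mathcal X$. If $\eta\ge Lh$, then $\mu\le2$ however the samples are arranged.

**Problem 1.** Find the least factor $\kappa$ such that every state reached by a solution of (2) within $\mathcal X$ is reached, from the same initial state, by a $(\kappa L,\kappa\eta)$-consistent system.

## 4. From Disturbances to Time-Invariant Dynamics

In this section, we first remove the close returns of a disturbed trajectory. We then realize the resulting curve by a Lipschitz vector field.

Let $F:\mathbb R^n\to\mathbb R^n$ and $w:\mathbb R^n\to[0,H]$ be 1-Lipschitz, with $H>0$. The function $w$ bounds the disturbance. Fix $\varepsilon=10^{-13}$ and $\kappa_0=10^3/\varepsilon$. We make no attempt to optimize constants.

**Assumption 2 (Room to perturb).** The number $\kappa\ge\kappa_0$ has the following property. For every $v\ne0$ and every curve $y:[0,\varepsilon/2]\to\mathbb R^n$ with $|\dot y-v|\le|v|/10$, the set of times at which
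$$w(y(t))<\min\{H/\kappa^2,\ |v|/\kappa^3\}$$
has measure at most $\varepsilon/4$.

Let $y$ be a curve and $r:\mathbb R^n\to(0,\infty)$ a $10^{-3}$-Lipschitz function. We call $(y,r)$ *$K$-regular* if:

- **(R1)** $|\dot y-F(y)|\le Kr(y)$.
- **(R2)** If $s<t$, $|y(t)-y(s)|\le2r(y(s))$ and $|F(y(s))|>3Kr(y(s))$, then $y([s,t])\subset B(y(s),3r(y(s)))$.

Condition (R2) permits a close return only where the drift is weak enough to be overridden.

**Lemma 1 (Removal of close returns).** Suppose that Assumption 2 holds, $w>0$, and $|\dot x-F(x)|\le w(x)$ on $[0,T]$. Then there is a $K$-regular pair $(y,r)$ with $K=10^{20}\kappa/\varepsilon$ and $r\le\min\{w,H/(10\kappa)\}$. The curve $y$ joins $x(0)$ to $x(T)$ in time at most $T$ and stays within $H/(2\kappa)$ of $x([0,T])$.

**Lemma 2 (Realization by a vector field).** Let $(y,r)$ be $K$-regular with $K\ge4$. There is an $O(K)$-Lipschitz map $g:\mathbb R^n\to\mathbb R^n$ with $|g|\le O(K)r$ such that an $(F+g)$-orbit joins the initial point of $y$ to its final point. The orbit takes no longer than $y$ and stays in $\bigcup_tB(y(t),2r(y(t)))$.

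All proofs are in the supplementary material. Together, the lemmas give the following result.

**Theorem 1 (Connecting lemma).** There is an absolute constant $C_0\ge1$ with the following property. Suppose that Assumption 2 holds and $|\dot x-F(x)|\le w(x)$ on $[0,T]$. Then there is a $C_0\kappa$-Lipschitz map $g$ with $|g|\le C_0\kappa w$ such that the $(F+g)$-orbit from $x(0)$ reaches $x(T)$ by time $T$. Until then, it stays within $H/\kappa$ of $x([0,T])$.

**Remark 1 (Uniform disturbances).** If $w\equiv H$, Assumption 2 holds with $\kappa=\kappa_0$. After rescaling time, Theorem 1 becomes the statement about disturbances of size $\eta$ given in the introduction.

## 5. Tightness of the Data-Driven Inclusion

We now apply Theorem 1 to the uncertainty left by the data, and then show that the resulting dependence on $\mu$ is optimal.

**Theorem 2 (Upper bound on conservatism).** There is an absolute constant $C$ such that the following hold under Assumption 1, with
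$$\kappa^\star=C\min\{\sqrt\mu,\ N^{1/3}\}.$$

(a) If a solution $x$ of (2) stays in $\mathcal X$ on $[0,T]$, then some $(\kappa^\star L,\kappa^\star\eta)$-consistent closed loop goes from $x(0)$ to $x(T)$ in time at most $T$. On the way, it stays within $h+\eta/L$ of $x([0,T])$.

(b) If a solution of (2) stays in $\mathcal X$ for all $t\ge0$, then some $(\kappa^\star L,\kappa^\star\eta)$-consistent closed loop has an equilibrium or a periodic orbit lying within $h+\eta/L$ of $\mathcal X$.

**Corollary 1 (Completeness for safety).** Under Assumption 1, let $\mathcal S$ be open and bounded, $\mathcal X=\overline{\mathcal S}$, and $p\in\mathcal S$. Each statement implies the next:

1. Every $(\kappa^\star L,\kappa^\star\eta)$-consistent closed loop started at $p$ stays in $\mathcal S$ forever.
2. Every solution of (2) started at $p$ stays in $\mathcal S$ forever.
3. Every $(L,\eta)$-consistent closed loop started at $p$ stays in $\mathcal S$ forever.

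The first implication is Theorem 2(a), applied up to the first exit from $\mathcal S$. The second is soundness. Thus, whenever any sound method certifies safety under the enlarged bounds, the inclusion certifies it under the original ones. Part (b) plays the same role for reaching a goal, with $\mathcal X$ the part of the safe region outside the goal.

**Theorem 3 (Matching lower bound).** For every $n\ge4$ and $\kappa\ge1$, there are a system without inputs, a region $\mathcal X$, a noise-free dataset satisfying Assumption 1 with $\mu=O(\kappa^2)$, and states $p,q$ such that:

- a solution of (2) joins $p$ to $q$ within $\mathcal X$;
- no $(\kappa L,0)$-consistent system started at $p$ ever reaches $q$.

Intuitively, the example has a thin unsampled slab that trajectories cross repeatedly. The inclusion can push once and then stop. A fixed vector field pushes in nearly the same way at consecutive crossings, and the dynamics make the second push undo the first.

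**Remark 2 (Scope).** The results concern exact solutions of (2) and do not bound the further error of an interval integration scheme. Replacing the Euclidean bounds by equal componentwise bounds costs a factor $\sqrt n$ in Theorem 2. The constructed systems need not preserve polynomial dependence on the input or other side information. We do not claim that the exponent of $N$ is optimal.

## 6. Conclusion

For Lipschitz dynamics under a fixed 1-Lipschitz feedback, the worst-case conservatism of the data-driven inclusion has order $\sqrt\mu$ in every dimension $n\ge4$, and at most that order in lower dimensions. At a fixed mesh ratio, it stays bounded however long the horizon or large the state space. Our absolute constant is very large. Finding its true size, and treating further side information, remain open.

---

# Supplementary Material

## Proof of Lemma 1

We follow $F$-orbits close to $x$ and repeatedly move to the latest portion of $x$ that passes nearby. Write $p=x(0)$ and $q=x(T)$, and let $\varphi_t$ be the flow of $F$.

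**Scales.** Define
$$R=\min\Big\{\frac H\kappa,\ \max\Big\{\frac w\kappa,\frac{|F|}{\kappa^2}\Big\}\Big\},\qquad b=\min\{w,R\},\qquad\rho=10^{-6}R,\qquad\omega=1+\frac wR.$$
The function $R$ is positive and $(1/\kappa)$-Lipschitz. We have $w\le\kappa b$, $1\le\omega\le1+\kappa$, and
$$|F(z)|<\kappa^2R(z)\quad\Longrightarrow\quad b(z)=R(z). \tag{3}$$

Along an $F$-orbit, $\dot R=0$ almost everywhere on the set where $R=H/\kappa$. Elsewhere, either $R=|F|/\kappa^2$ and $|\dot R|\le R$, or $R=w/\kappa\ge|F|/\kappa^2$ and $|\dot R|\le|F|/\kappa\le w$. Hence $|\frac d{dt}\log R|\le\omega$.

The *age* of $[s,t]$ along a curve $\ell$ is the signed quantity $\varepsilon^{-1}\int_s^t\omega(\ell)$. Suppose that $\ell$ is an $F$-orbit, this age is at most $10^3$ in absolute value, and $|z-\ell(s)|\le10^3\rho(\ell(s))$. Then:

- **(E1)** $|t-s|\le10^3\varepsilon$, and $\varphi_{t-s}-\mathrm{id}$ is $10^{-6}$-Lipschitz.
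- **(E2)** Both $R(\varphi_{t-s}z)/R(\ell(s))$ and $\omega(\varphi_{t-s}z)/\omega(\ell(t))$ lie in $[0.998,1.002]$.
- **(E3)** If $\ell(s)=x(s+\Delta)$ and $s+\Delta,t+\Delta\in[0,T]$, then $|x(t+\Delta)-\ell(t)|\le\rho(\ell(s))/1000$.

Estimate (E1) follows from $\omega\ge1$ and Grönwall's inequality. Estimate (E2) follows from the bound on $\log R$ and the Lipschitz bounds on $R$ and $w$, since the two orbits stay within $0.0011R$ of each other. For (E3), Grönwall's inequality bounds the distance by $e^{2|t-s|}|\int_s^tw(\ell)|\le2\cdot10^3\varepsilon R$.

All comparisons below involve a few applications of these estimates. In particular, the values of $\rho$ and the ages that we compare agree to within 1%.

**Choice of orbits.** Let $\ell_0(t)=\varphi_tp$. There are three cases.

*Case A: the age of $[0,T]$ along $\ell_0$ is less than 1.* Take $y=x$.

*Case B: for some $T'\le T$, the age of $[0,T']$ along $\ell_0$ is in $[1,100]$ and $|\ell_0(T')-q|\le\rho(p)$.* Put $\ell_*(t)=\varphi_{t-T'}q$. The curve $y$ will move from $\ell_0$ to $\ell_*$ during the first interval of age 1 and then follow $\ell_*$.

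*Case C: neither holds.* By (E3), the age of $[0,T]$ along $\ell_0$ exceeds 100. We define $F$-orbits $\ell_k$, times $t_k$ and shifts $\Delta_k$. Set $t_0=0$, and let $[t_k,t_{k+1}]$ have age 1 along $\ell_k$. Write $\rho_k=\rho(\ell_k(t_k))$. For $k\le20$, set $\ell_k=\ell_0$ and $\Delta_k=0$.

At an index $k\ge20$, *stop* if there is $T'$ such that
$$T'+\Delta_k\le T,\qquad|\text{age of }[t_k,T']\text{ along }\ell_k|\le10,\qquad|\ell_k(T')-q|\le\rho_k. \tag{4}$$
Otherwise, let $t_{k+1}+\Delta_{k+1}$ be the **last** time in $[0,T]$ at which $x$ lies in $B(\ell_k(t_{k+1}),\rho_k)$. Let $\ell_{k+1}$ be the $F$-orbit with $\ell_{k+1}(t_{k+1})=x(t_{k+1}+\Delta_{k+1})$.

If we do not stop, (E3) shows that $[t_k,T-\Delta_k]$ has age greater than 10, and that $x(t_{k+1}+\Delta_k)$ lies in this ball. Thus the last time exists and $\Delta_{k+1}\ge\Delta_k$. Since $t_{k+1}-t_k\ge\varepsilon/(1+\kappa)$, we stop at some index $J$, with a time $T'$ satisfying (4).

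Put $\ell_*(t)=\varphi_{t-T'}q$. For $k>J$, set $\ell_k=\ell_J$ and $\Delta_k=\Delta_J$. Then
$$0\le\Delta_k\le T-T'\quad\text{for all }k. \tag{5}$$
Let $I$ be the last index for which $[t_{I+1},T']$ has age at least 3 along $\ell_*$. Then $J-15\le I\le J+7$, and $[t_I,T']$ has age at most $5.1$.

We call $[t_k,t_{k+1}]$ *step $k$* for $k\le I$, and $[t_{I+1},T']$ *step $I+1$*. The curve $y$ is defined as follows:

- In step $k<I$, it moves from $\ell_k$ to $\ell_{k+1}$.
- In step $I$, it moves successively through $\ell_I,\dots,\ell_{\max\{I,J\}},\ell_*$.
- In step $I+1$, it follows $\ell_*$.

**Execution of a move.** For a move in step $k$, let $P$ be the polygon through the positions at time $t_k$ of the orbits to be visited, parametrized by arc length. Its length is at most $20\rho_k$. Set
$$y(t)=\varphi_{t-t_k}P(\lambda(t)),\qquad\lambda(t_k)=0,\qquad\dot\lambda=\kappa b(y)/\varepsilon,$$
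and hold $\lambda$ constant once it reaches the end of $P$. The move in Case B is defined in the same way. In all three cases,
$$|\dot y-F(y)|\le2\kappa b(y)/\varepsilon. \tag{6}$$

Write $R_k=R(\ell_k(t_k))$ and $v=F(\ell_k(t_k))$. The move finishes within its step provided that $\int\kappa b(y)\ge\varepsilon R_k/10$ over the step. We check this in three cases.

- Suppose that the step lasts less than $\varepsilon/2$. Since $\int\omega(y)\ge0.99\varepsilon$, we get $\int\kappa b(y)\ge\int w(y)\ge0.48\varepsilon R_k$.
- Suppose that it lasts at least $\varepsilon/2$ and $|v|<\kappa^2R_k/2$. Then (3) gives $b(y)=R(y)$ throughout the step.
- Otherwise, (E1), (6) and $\kappa\ge\kappa_0$ give $|\dot y-v|\le|v|/10$. By Assumption 2, $w(y)\ge R_k/(2\kappa)$ for a time of at least $\varepsilon/4$. Hence $\int\kappa b(y)\ge\varepsilon R_k/8$.

Thus $y$ joins $p$ to $q$ in time at most $T$. By (E3) and (5), it stays within $30\sup\rho\le H/(2\kappa)$ of $x([0,T])$.

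**Separation.** We prove the following claim for Case C.

> If $s$ is in step $i$, $t$ is in step $j\ge i+30$, and $|y(s)-y(t)|\le\rho(y(s))/10$, then $i<20$ and $j=I+1$.

Write $\rho=\rho(y(s))$. By (E1), $y(s)$ is within $10^{-4}\rho$ of the segment $[\ell_i(s),\ell_{i+1}(s)]$. Likewise, $y(t)$ is that close to a segment joining two consecutive orbits visited in step $j$, or it lies on $\ell_*$. Both segments have length at most $1.02\rho$. By (1),
$$|\ell_k(s)-\ell(t)|\le0.75\rho$$
for some $k\in\{i,i+1\}$, where either $\ell=\ell_l$ with $l\ge j$ and $j\le I$, or $\ell=\ell_*$ with $j\ge I$. By (E1), the points $\ell_k(s+\tau)$ and $\ell(t+\tau)$ stay within $0.76\rho$ over an age of 100.

Put $k'=\max\{k,20\}$. Then $\ell_{k'}=\ell_k$, $k'<J$, and $k'+1<j$.

Suppose first that $\ell=\ell_l$. Let $\tau=t_{k'+1}-s\ge0$. The interval $[s,s+\tau]$ has age at most $2.1$ if $k\ge20$, and at most 21 otherwise.

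- If $t+\tau+\Delta_l\le T$, then (E3) puts $x(t+\tau+\Delta_l)$ within $0.8\rho$ of $\ell_{k'}(t_{k'+1})$. This time is later than $t_{k'+1}+\Delta_{k'+1}$, contradicting the choice of the last visit.
- Otherwise, $\tau'=T-\Delta_l-t<\tau$, and (E3) puts $q$ within $0.8\rho$ of $\ell_k(s+\tau')$. By (5), $\tau'\ge T'-t$. Since $j\le I$, the interval $[s,s+\tau']$ has age at least $2.8$. Hence $k<20$, and the time $s+\tau'$ satisfies the condition of Case B, a contradiction.

Therefore $\ell=\ell_*$. Let $\tau=T'-t$. Then $[s,s+\tau]$ has age at most $5.2$, and $|\ell_k(s+\tau)-q|\le0.76\rho$. Also $s+\tau+\Delta_k\le T$ by (5).

If $k\ge20$, the time $s+\tau$ satisfies (4) at the index $k<J$, a contradiction. If $k<20$ and $j=I$, the age of $[0,s+\tau]$ along $\ell_0$ lies in $[2.8,26]$, which gives Case B. Thus $i\le k<20$ and $j=I+1$, proving the claim.

**Choice of $r$.** Call the curve *short* in Cases A and B, and in Case C when $I\le100$. For a short curve, set $r=10^{-8}b$.

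Otherwise, let $Z=y([0,t_{20}])$ and $Z'=y([t_{I+1},T'])$. Both are arcs of $F$-orbits. If they meet, they contain an $F$-orbit from $p$ to $q$ of age at most 26. We then replace $y$ by that orbit and treat it as short. If they do not meet, set
$$D(z)=\operatorname{dist}(z,Z)+\operatorname{dist}(z,Z'),\qquad r=10^{-8}\min\{b,D\}.$$
In every case, $r$ is positive and has the required size and Lipschitz constant.

When $D$ is used, the separation claim gives $D(y)\ge\rho(y)/11$ on steps $20,\dots,I$. Indeed, steps from 50 on are separated from $Z$, and the earlier ones from $Z'$. Hence $b(y)\le10^{16}r(y)$ on these steps, as it is everywhere on a short curve. On the remaining steps, $\dot y=F(y)$. Now (6) gives (R1).

For (R2), take $s<t$ as in its hypothesis. When $D$ is used, the pair cannot have $y(s)\in Z$ and $y(t)\in Z'$, because then $|y(s)-y(t)|\ge D(y(s))>2r(y(s))$. Since $2r\le\rho/10$, either the curve is short or $s$ and $t$ are fewer than 30 steps apart. Thus $t-s\le10^3\varepsilon$ and $R(y)\le2R(y(s))$ on $[s,t]$.

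We claim that $|\dot y-F(y)|\le|F(y(s))|/100$ on $[s,t]$. This is clear if $y$ is an $F$-orbit there. Otherwise, $b\le10^{16}r$ at one of $y(s),y(t)$, so $b\le2\cdot10^{16}r$ at $y(s)$. At that point,
$$|F|>3Kr\ge10^3\kappa b/\varepsilon.$$
By (3) and $\kappa\ge10^3/\varepsilon$, it follows that $|F|\ge10^3\kappa R/\varepsilon$ there. The claim now follows from (6).

Grönwall's inequality then gives $|\dot y-F(y(s))|\le|F(y(s))|/10$ on $[s,t]$. The arc $y([s,t])$ therefore has length at most $\frac{11}9|y(t)-y(s)|<3r(y(s))$. This proves (R2). ∎

## Proof of Lemma 2

Let $p,q$ be the initial and final points of $y$. We may assume that $p\ne q$.

**An inscribed polygon.** Put $z_0=p$ and write $r_k=r(z_k)$. While $|z_k-q|>1.5r_k$, let $z_{k+1}$ be the last point of $y$ in $B(z_k,r_k)$. When $|z_k-q|\le1.5r_k$, finish with the edge $[z_k,q]$. The process ends because $r$ is bounded below on the curve.

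Every edge but the last has length $r_k$. If there is more than one edge, the last has length between $0.49r_k$ and $1.5r_k$. Moreover, $|z_j-z_k|>r_k$ for $j\ge k+2$.

Values of $r$ at points within $5r$ of each other agree to within 0.5%. By (1), nonadjacent edges are at distance at least $0.35r$. By the law of cosines and the stopping rule, the unit directions of consecutive edges have inner product at least $-0.51$. Each therefore has a component of at least $0.49$ along their unit bisector.

**Velocities.** Assign a velocity $v_k$ to the edge from $z_k$ as follows.

- If $|F(z_k)|>3Kr_k$, use the average velocity of $y$ between the two vertices. By (R1) and (R2), $|v_k-F(z_k)|\le2Kr_k$.
- Otherwise, traverse the edge at speed $5Kr_k$. This is at least the speed of $y$ in $B(z_k,1.5r_k)$.

In both cases, the edge takes no longer than the corresponding part of $y$, and
$$|v_k|\ge Kr_k,\qquad|v_k-F(z_k)|\le8Kr_k.$$
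Thus $|v_k-v_{k-1}|\le18Kr_k$, and consecutive speeds are within a factor of 20.

**Rounding the corners.** At an interior vertex $z_k$, let $V_k=\max\{|v_{k-1}|,|v_k|\}$. Interpolate the velocity linearly from $v_{k-1}$ to $v_k$ over the symmetric time interval of half-length $r_k/(100V_k)$. These intervals are disjoint. The position is unchanged outside them and moves by at most $r_k/100$ inside, where the acceleration is $O(KV_k)$. Call the resulting $C^1$ curve $\hat y$, and put $e=\dot{\hat y}-F(\hat y)$. Then $|e|\le O(K)r(\hat y)$.

We show that
$$|e(t)-e(s)|\le O(K)\,|\hat y(t)-\hat y(s)|. \tag{7}$$
Let $r=r(\hat y(s))$. If the polygonal arc between the two times has length at most $r/4$, it meets at most one rounding interval. The velocity is then constant, or it has component at least $V_k/50$ along one bisector and derivative $O(KV_k)$. Since $F$ is 1-Lipschitz, this gives (7).

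If the arc is longer, its endpoints are at distance at least $0.12r$, by the bounds on adjacent and nonadjacent edges. Rounding reduces their distance by less than half. Both $|e(s)|$ and $|e(t)|$ are then $O(K)|\hat y(t)-\hat y(s)|$, which again gives (7).

By (7), $g(\hat y(t))=e(t)$ defines an $O(K)$-Lipschitz map on the curve. Extend it by Kirszbraun's theorem and apply $\Pi_{O(K)r}$, with the constant large enough to leave its values on the curve unchanged. Then $\hat y$ is the required orbit. ∎

## Proof of Theorem 1

If $w>0$, combine Lemmas 1 and 2. In general, apply this to $\max\{w,\delta\}$ for $0<\delta<H$, which still satisfies Assumption 2. The perturbations are uniformly bounded and uniformly Lipschitz, and the arrival times are at most $T$. A subsequential limit as $\delta\to0$ has the stated properties. ∎

## Proof of Theorem 2

Rescale time so that $L=1/6$. This changes neither $\mu$ nor $\eta/L$. Set
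$$F(x)=\Phi(x,\pi(x)),\qquad w(x)=4\big(\eta+L\min\{d(x,\pi(x)),h\}\big),\qquad H=4(\eta+Lh).$$
Both $F$ and $w$ are 1-Lipschitz. Comparison with the nearest sample shows that solutions of (2) in $\mathcal X$ satisfy $|\dot x-F(x)|\le w(x)/2$.

**Verification of Assumption 2.** Take
$$\kappa=\max\big\{\kappa_0,\ \min\{20\sqrt\mu,\ (16N/\varepsilon)^{1/3}\}\big\}.$$
Let $y,v$ be as in the assumption, and put $\nu=\min\{H/\kappa^2,|v|/\kappa^3\}$. If $w(y(t))<\nu$, then $4\eta<\nu$ and $(y(t),\pi(y(t)))$ is within $1.5\nu$ of a sample. The curve advances along $v$ at speed at least $0.9|v|$. Each sample therefore accounts for a time of at most $4\nu/|v|\le4/\kappa^3$. This proves the assumption if $\kappa^3\ge16N/\varepsilon$.

Otherwise, $\kappa^2\ge400\mu$, so $\nu\le(\eta+L\sigma)/100$. We may assume that $4\eta<\nu$, and then $\nu\le\sigma/500$. The curve $(y,\pi(y))$ has length at most $\varepsilon|v|$, so it comes within $1.5\nu$ of at most $1+2\varepsilon|v|/\sigma$ sample locations. The total time is at most
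$$4/\kappa^3+8\varepsilon\nu/\sigma\le\varepsilon/4.$$

**Consistency.** Let $g$ be any $2C_0\kappa$-Lipschitz map with $|g|\le2C_0\kappa w$. Define
$$\Psi(x,u)=\Phi(x,u)+\Pi_{8C_0\kappa(\eta+Ld(x,u))}\,g(x).$$
Then $\Psi$ is $(O(\kappa)L,O(\kappa)\eta)$-consistent, and its closed loop is $F+g$. Since $2H/\kappa\le h+\eta/L$, part (a) follows from Theorem 1.

**Part (b).** Let $\Omega\subset\mathcal X$ be the limit set of the given solution $x$. If some $z\in\Omega$ has $|F(z)|\le2C_0\kappa w(z)$, the map $g(y)=\Pi_{2C_0\kappa w(y)}(-F(z))$ makes $z$ an equilibrium.

Otherwise, $|F|>2C_0\kappa w$ near $\Omega$, so $x$ cannot converge. The connected set $\Omega$ is then infinite. Since $w$ has finitely many zeros, some $z\in\Omega$ has $w(z)>0$.

Fix $\tau\in(0,1)$ small enough that $w(x)\ge w(z)/2$ on $[t-\tau,t]$ whenever $x(t)$ is sufficiently close to $z$. Choose $t\ge s+1$ with both $x(s)$ and $x(t)$ close to $z$. On $[t-\tau,t]$, add to $x$ the linear function that goes from $0$ to $x(s)-x(t)$. If the two points are close enough, this gives a closed curve through $p=x(s)$ that satisfies $|\dot x-F(x)|\le w(x)$ and lies within $H/\kappa$ of $\mathcal X$. We may also arrange that $|F(p)|>2C_0\kappa w(p)$.

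Remove the last $\delta$ time units of this curve and apply Theorem 1. For small $\delta$, the new endpoint $q_\delta$ satisfies $(q_\delta-p)\cdot F(p)<0$. On a fixed ball around $p$, every field $F+g$ with $|g|\le C_0\kappa w$ has uniformly bounded speed and a positive inner product with $F(p)$. The arrival times are therefore bounded away from zero, and they are at most $t-s$. A subsequential limit as $\delta\to0$ has a periodic orbit through $p$ within $2H/\kappa$ of $\mathcal X$. ∎

## Proof of Theorem 3

**A return map.** Write $\xi=(y,s,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-3}$, and fix $c=10^{-4}$. For a parameter $0<a<c/2$, define
$$Q(\xi)=\operatorname{sign}(s)\max\big\{0,\ \min\{2y-2|z|,\ 20|s|-18y,\ 4y-2a,\ 4-4y\}\big\}.$$
This function is Lipschitz uniformly in $a$, and nondecreasing in $s$. If $Q(\xi)\ne0$, then
$$a/2<y<1,\qquad|z|<y,\qquad|s|>0.9y,\qquad|Q(\xi)|\le2y. \tag{8}$$
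Let $\operatorname{sat}$ denote projection onto $[-1,1]$, and let $M$ reverse the first coordinate of $z$. Set
$$P(\xi)=(2\operatorname{sat}y,\ -Q(\xi),\ 0)+\tfrac c2\,(y,-s,Mz).$$
With $\lambda=2+c/2$, we have
$$P(y,\pm y,0)=(\lambda y,\mp\lambda y,0)\qquad\text{for }a\le y\le1/2. \tag{9}$$

The maps $\xi\mapsto\xi+\frac{2t}c(2\operatorname{sat}y,Q(\xi),0)$, $0\le t\le1$, are triangular with diagonal slopes at least 1. They are therefore uniformly bi-Lipschitz homeomorphisms. The map $P$ is the one at $t=1$, followed by a dilation and a rotation by $\pi$ in the $(s,z_1)$-plane.

Performing these deformations in turn, with smooth time cutoffs, gives a vector field
$$\dot\vartheta=1,\qquad\dot\xi=V(\vartheta,\xi),\qquad\vartheta\in\mathbb R/\mathbb Z,$$
whose return map is $P$. It satisfies $V(\vartheta,0)=0$, and $V=0$ for $|\vartheta|\le1/4$. It is Lipschitz on bounded sets, uniformly in $a$.

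Choose an absolute $r_0$ such that orbits starting from $\vartheta=0$, $|\xi|\le4$ stay in $|\xi|\le r_0-1$ for one turn. Embed $\{|\xi|\le r_0\}$ as a standard solid torus $\mathcal X\subset\mathbb R^n$. Transport the field to $\mathcal X$ and extend it to an $(L/2)$-Lipschitz field $\Phi$ on $\mathbb R^n$, with $L$ absolute.

**The data.** Put
$$\delta=c_1/\kappa,\qquad a=c_2\delta^2,\qquad\sigma_0=c_3\delta^2/\kappa,$$
where $c_1,c_2,c_3$ are small absolute constants, chosen in this order. Sample $\Phi$ exactly on a maximal $\sigma_0$-separated subset of $\mathcal X\cap\{|\vartheta|\ge\delta\}$. Then $h=O(\delta)$ and $\mu=O(\kappa^2)$.

Let $p$ be the point $\vartheta=\delta$, $\xi=0$. The right side of (2) contains $B(\Phi(x),Ld(x)/2)$, and $d$ is at least a constant times $\delta$ on $|\vartheta|\le\delta/2$. For small $c_2$, a solution can therefore move from $\xi=0$ to $(a,a,0)$ during its first crossing of the slab $|\vartheta|\le\delta$. It then follows $\Phi$. By (9) and $\lambda^2<5$, it reaches a point $q$ with
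$$\vartheta=\delta,\qquad\xi=(y_*,y_*,0),\qquad1/20\le y_*\le1/4.$$

**Consistent systems.** Let $\Psi$ be $(\kappa L,0)$-consistent. On $\mathcal X$, the difference $\Psi-\Phi$ is $O(\kappa)$-Lipschitz. Its size is $O(\kappa\sigma_0)$ outside the slab and $O(\kappa\delta)$ inside. In particular, $\dot\vartheta\ge1/2$, so we can use $\vartheta$ as time.

By Grönwall's inequality, the passage outside the slab acts as $P+O(\kappa\sigma_0)$. The passage through the slab is a fixed map $S$ such that $S-\mathrm{id}$ has size $O(\kappa\delta^2)$ and Lipschitz constant $O(\kappa\delta)$.

Write $S(0)=(\alpha,\beta,\gamma)$. Let $\xi_k=(y_k,s_k,z_k)$ be the successive crossings of $\vartheta=\delta$ by the $\Psi$-orbit from $p$. With our choice of constants, $\xi_0=0$, $|S(0)|+a\le c$, and
$$\xi_{k+1}=(2\operatorname{sat}y_k,\ -Q(\xi_k),\ 0)+(\alpha,\beta,\gamma)+e_k,\qquad|e_k|\le c(|\xi_k|+a), \tag{10}$$
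as long as $|\xi_k|\le4$. This recursion gives $|\xi_{k+1}|<4$. Hence the orbit never leaves $\mathcal X$, and (10) holds for all $k$.

If the orbit reached $q$ at crossing $k$, then $Q(\xi_k)>0$. The next crossing would be within $2c$ of $(2y_*,-2y_*,0)$, so $Q(\xi_{k+1})<0$. It remains to show that $Q(\xi_k)$ cannot take both signs.

**The sign cannot change.** The form of (10) is invariant under $s\mapsto-s$, so assume that $\beta\ge0$. Suppose that $k$ is the first index with $Q(\xi_k)<0$. Set
$$A=|S(0)|+a+\max_{j\le k}|y_j|,\qquad E=11cA.$$
Induction in (10) gives $|\xi_j|\le10A$ and $|e_j|\le E$ for $j<k$. Also $E<0.01$.

By (8), $0<y_k<1$. This has three consequences for $j\le k$.

- We have $\alpha\ge-E$, since otherwise every $y_j$ would be nonpositive.
- We have $y_j\ge-2E$. If $\alpha\ge E$, every $y_j$ is nonnegative. If $|\alpha|\le E$, the inequality $y_j<-2E$ would persist up to index $k$.
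- We have $y_j<1$, since $y_j\ge1$ would persist.

Thus the saturation is inactive, and $y_{j+1}\ge2y_j-2E$. It follows that
$$y_{k-1}\le y_k/2+E,\qquad\max_{j\le k}|y_j|\le y_k+2E.$$
The last step of (10), together with (8), now gives
$$|\alpha|\le y_k+5E,\qquad\beta\le y_k+3E,\qquad|\gamma|\le y_k+E,\qquad a\le2y_k.$$
Hence $A\le6y_k+11E$, and so $E\le y_k/100$.

By (8), $s_k<-0.9y_k<-E$. Since $\beta\ge0$, this forces $Q(\xi_{k-1})>0$, and in particular $k\ge2$. By the choice of $k$, we have $Q(\xi_{k-2})\ge0$. Therefore
$$0.9y_{k-1}<s_{k-1}\le\beta+E.$$
Finally,
$$s_k\ge\beta-2y_{k-1}-E\ge-1.1y_{k-1}-2E\ge-0.55y_k-3.1E>-0.9y_k,$$
a contradiction. No $(\kappa L,0)$-consistent system started at $p$ reaches $q$. ∎
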